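# Perfect Clustering with Unknown Covariate Effects, and a Transition at $\sqrt{n\log n}$ Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent communities are hard to separate from homophily on observed covariates when the way the covariates act is unknown. We study a block model in which covariates divide the $n$ nodes into $L$ strata, and every pair of strata transforms the latent block matrix by its own unknown increasing function. Covariates may be correlated with communities, and nuisance parameters may far outnumber edges. We give a spectral algorithm whose error bound does not depend on $L$. After one refinement it clusters perfectly at degree $\omega(\log n)$, even when strata have bounded size. We then find sharp thresholds for $L=o(n)$ strata of comparable size. If $L=o(\sqrt{n\log n})$, the threshold is that of an oracle who knows every effect. For independent random effects, it leaves the oracle value at $L\asymp\sqrt{n\log n}$ and follows an explicit empirical Bayes formula. One polynomial-time algorithm attains all these thresholds, together with the optimal error exponents. The log link is the only link for which the transition never costs anything.

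## 1 Introduction

People form ties with others who resemble them [15], and only some of the relevant traits are recorded. An analyst looking for latent communities must therefore adjust for the recorded traits. Most rigorous adjustments require a model of how those traits act, which the analyst seldom has.

Hehir, Niu and Slavković [5] study this problem in the additive-covariate stochastic block model (ACSBM). They cluster the nodes within each covariate configuration, or *stratum*, and then match the clusters across strata. They prove perfect clustering for the log link, a fixed number of strata and polylogarithmic degree. They leave open other links, continuous covariates and a growing number of strata, and they expect their approach to be limited to $o(\sqrt n)$ strata.

We ask whether communities can be recovered with no parametric model for the covariates, and what this ignorance costs. Our model, defined in Section 2, requires only that covariates preserve the order of the block probabilities. Section 3 gives the algorithm and Section 4 the main theorems, which are proved in Appendix A. Section 5 works out examples, and Section 6 discusses limitations.

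**Related Work.** The closest paper is [5], whose cluster-then-match scheme we adopt. Other spectral methods for the ACSBM appear in [16, 17]. The methods of [6, 12, 13] allow general pairwise covariates, but within a specified log-linear or logistic model. Kitamura and Laage [8] let the block matrix be an unknown Lipschitz function of continuous covariates, with no order restriction. They cluster the subnetwork between two covariate neighborhoods, and their bounds depend on degrees inside that subnetwork. In our setting, most such subnetworks may contain no edge at all.

Sharp thresholds for block models are expressed by the Chernoff–Hellinger divergence [1, 2], with extensions to labeled and geometric models [21, 4]. Our oracle threshold has this familiar form. Those results do not cover nuisance parameters that are too numerous to estimate.

Several of our tools have precedents. Common neighbors are used to compare nodes in [11, 22]. Graph splitting and nodewise refinement follow [2, 3], and discretizing an unknown law before a likelihood step follows [20]. Our last step is an empirical Bayes procedure [18] that regresses held-out data on the rest, as in [7].

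**Contribution.** We prove three main results, which to our knowledge are new.

1. A spectral method has error $O_P(1/d)$ at degree of order $d$, for arbitrary order-preserving effects and any number of strata. One refinement makes it perfect when $d=\omega(\log n)$.
2. A further refinement attains the optimal error exponent, and hence the sharp threshold for perfect clustering. This holds for all fixed effects when $L=o(\sqrt{nd})$, and for random or multiplicative effects whenever $L=o(n)$.
3. For every link except the log link, there are effects for which no method reaches the oracle threshold once $L\gtrsim\sqrt{n\log n}$.

So there is a barrier near $\sqrt n$ strata, but it changes only the constant in the threshold. We also show that the matching rule of [5] can fail under the logit link.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $S_{[K]}$ be the set of permutations of $[K]$. Row $k$ of a matrix $W$ is $W_{k*}$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Euclidean or spectral, Frobenius, and entrywise $\ell_1$ norms. For an adjacency matrix, $Y(S,S')=\sum_{i\in S,j\in S'}Y_{ij}$. The loss is
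$$\mathrm{Err}(\hat\theta)=\min_{\sigma\in S_{[K]}}\#\{i:\sigma(\hat\theta_i)\ne\theta_i\}.$$
We write *whp* for "with probability tending to one". Positive constants $c,C$ do not depend on $n$ and may change between lines. Terms $o(\cdot)$ are deterministic and uniform over nodes, strata and effects.

## 2 Network Model and Representation

Fix $K\ge2$, $\kappa\in(0,1)$, and an unknown symmetric matrix $B\in\mathbb R^{K\times K}$ with distinct rows.

**Definition 1.** A $K\times K$ matrix $W$ is *$\gamma$-ordered* if, for all $k,k',l$,
$$B_{kl}=B_{k'l}\Rightarrow W_{kl}=W_{k'l},\qquad B_{kl}>B_{k'l}\Rightarrow W_{kl}\ge W_{k'l}+\gamma .$$
Let $\mathcal W$ be the set of symmetric $\kappa$-ordered matrices with entries in $[\kappa,1]$.

**Definition 2.** Node $i$ has a latent community $\theta_i\in[K]$ and an observed stratum $Z_i\in[L]$. The *ordinal-covariate block model* with density $\alpha\in(0,1]$ and *effects* $W^{ab}=W^{ba}\in\mathcal W$ is
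$$Y_{ij}\overset{ind}\sim\mathrm{Bernoulli}\big(\alpha W^{Z_iZ_j}_{\theta_i\theta_j}\big),\qquad i<j.$$
The model holds *within $\eta$* if each pair $\{i,j\}$ instead uses its own matrix in $\mathcal W$, whose entries are within $\eta$ of those of $W^{Z_iZ_j}$.

The ACSBM is the case $\alpha W^{ab}=g^{-1}(B+\beta_{ab})$, where $g$ is the link and the scalar $\beta_{ab}$ sums the coefficients of the covariates on which strata $a$ and $b$ agree. Definition 2 allows all interactions between covariates, and even a different link for each pair of strata. The tolerance $\eta$ accommodates binned continuous covariates.

**Remark 1.** Some restriction across strata is necessary. With unrestricted effects, a permutation of the labels inside one stratum could be absorbed into the effects. We assume neither assortativity nor full rank.

Let $\mathcal I_a=\{i:Z_i=a\}$ and $\mathcal I_{ak}=\{i\in\mathcal I_a:\theta_i=k\}$, with sizes $n_a\ge 1$ and $n_{ak}$. Put
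$$d=n\alpha,\qquad m=n/L,\qquad \lambda=\alpha m^2=nd/L^2 .$$
Degrees are of order $d$. Two strata of average size are joined by order $\lambda$ edges in expectation.

### 2.1 Common-Neighbor Geometry

Let $\tilde B$ be the $KL\times KL$ matrix of edge probabilities between the sets $\mathcal I_{ak}$. The algorithm of [5] matches clusters by least squares, in an embedding whose Gram matrix is $|\tilde B|=(\tilde B^2)^{1/2}$. This is proved correct there for the log link, and their simulations suggest that it works for other links. It does not always do so.

**Proposition 1.** *There is an ACSBM with the logit link, $K=2$ and one binary covariate in which the matching rule of [5], applied to the exact $\tilde B$, strictly prefers the wrong permutation.*

The remedy is to omit the square root. Define the normalized common-neighbor matrix
$$G_{ii'}=\frac1n\sum_{j=1}^nW^{Z_iZ_j}_{\theta_i\theta_j}W^{Z_{i'}Z_j}_{\theta_{i'}\theta_j},$$
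and write $G^{ab}_{kl}$ for its value on $\mathcal I_{ak}\times\mathcal I_{bl}$.

**Proposition 2.** *Suppose $n_{ak}\ge\kappa n_a$ for all $a,k$. Then, for all strata $a,b$ and all $\sigma\ne\mathrm{id}$,*
$$\sum_kG^{ab}_{kk}\ge\sum_kG^{ab}_{\sigma(k)k}+\kappa^4 .\tag{1}$$
*Moreover, if $Z_i=Z_j$ and $\theta_i\neq\theta_j$, then $n^{-1}\|G_{i*}-G_{j*}\|_2^2\ge\kappa^9/4$.*

Thus $G$ separates the communities within each stratum and aligns them across strata. Neither margin depends on $L$.

## 3 Proposed Clustering Procedure

Algorithm 1 has three parts. Part 1 labels most nodes correctly, using a spectral estimate of $G$. Its embedding dimension is the average degree, although $\tilde B$ may have rank of order $n$. Part 2 repairs the strata that Part 1 got wrong, using each node's number of neighbors in each estimated community.

Part 3 decides how much each edge of a node $i$ should count. It groups the strata by their observed connections to the stratum of $i$, estimates edge rates for each group from held-out edges, and applies a likelihood rule. This requires no model for the effects.

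By *$K$-means* we mean choosing $K$ centers whose cost is within a fixed factor of the optimum, then assigning each point to its nearest center. The best $K$ data points give a factor of two in polynomial time. Parts 1 and 2 share the following routine.

> **Match**$(y,x,b)$. In each stratum $a$, run $K$-means on the points $y_i$. Let $\bar x_{ak}$ be the mean of the $x_i$ over its $k$-th cluster. Choose $\sigma_a\in S_{[K]}$ to minimize $\sum_k\|\bar x_{a,\sigma_a(k)}-\bar x_{bk}\|_2^2$, and give label $k$ to cluster $\sigma_a(k)$.

Let $\mathrm{clip}$ be the projection onto $[\kappa,1]$. For an integer $h$, let $q(x)=\min(\lfloor hx\rfloor/h,\,h)$. Ties and undefined quantities are resolved arbitrarily.

---

**Algorithm 1** Clustering with unknown covariate effects

**Input:** $Y$, $Z$, $K$, an integer $h\ge4$, and (for Part 3 only) $\alpha$ and $\kappa$.

Place each edge independently in one of $Y^{(1)},\dots,Y^{(4)}$, with probabilities $p_1=p_2=p_3=1/h$ and $p_4=1-3/h$.

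*Part 1: Spectral clustering*

1. Let $\bar d$ be the average degree of $Y^{(1)}$. Delete the edges at its $\lfloor n/\bar d^2\rfloor$ nodes of highest degree.
2. Let $U\Lambda U^T$ be the eigendecomposition of the result, truncated to the $\lceil\bar d\rceil$ eigenvalues of largest magnitude.
3. Let $b$ be the stratum of a uniformly random node. Set $\theta^{(1)}=\mathrm{Match}(U\Lambda^2,U\Lambda,b)$, with rows as points.

*Part 2: Repair every stratum*

4. Let $y_{il}=Y^{(2)}(\{i\},\{j:\theta^{(1)}_j=l\})$. Set $\tilde\theta=\mathrm{Match}(y,y,1)$ and $\tilde{\mathcal I}_{bl}=\{j\in\mathcal I_b:\tilde\theta_j=l\}$.

*Part 3: Reweight edges.* For each node $i$, with $a=Z_i$:

5. Let $\tilde N^b_{kl}=Y^{(4)}(\tilde{\mathcal I}_{ak}\setminus\{i\},\tilde{\mathcal I}_{bl}\setminus\{i\})$. The *signature* of stratum $b$ is the array
$$\Big(q\big(|\tilde{\mathcal I}_{bl}|/m\big),\ q\big(\tilde N^b_{kl}/(1+\lambda)\big)\Big)_{k,l}.$$
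6. Partition all nodes $j$ into *cells* according to $\tilde\theta_j$ and the signature of $Z_j$. For $j$ in cell $\mathcal C$, set
$$\hat w_{kj}=\mathrm{clip}\left(\frac{h\,Y^{(3)}(\tilde{\mathcal I}_{ak},\mathcal C)}{\alpha|\tilde{\mathcal I}_{ak}||\mathcal C|}\right).$$
7. Set $\hat\theta_i=\arg\max_k\sum_j\big(Y^{(4)}_{ij}\log\hat w_{kj}-\alpha\hat w_{kj}\big)$.

**Output:** $\hat\theta$.

---

**Remark 2.** The algorithm runs in polynomial time. It uses $\alpha$ and $\kappa$ only as a range $[\kappa\alpha,\alpha]$ containing the edge probabilities, so bounds that are loose by constant factors suffice.

## 4 Consistency and Optimality Results

**Setting.** The quantities $K,\kappa,B$ are fixed, and everything else may vary with $n$. Labels and strata are deterministic, so community proportions may differ between strata. Under *fixed effects*, the default, the $W^{ab}$ are arbitrary and the model holds within $\eta$. Under *random effects*, $\eta=0$, $L\to\infty$, and the $W^{ab}$, $a\le b$, are drawn independently from an unknown law $\nu$ on $\mathcal W$.

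**Assumptions.** The second assumption is the analogue of the positivity condition in [5]. The third is needed only for sharp constants.

- ***(A1)*** $d\to\infty$ and $\eta\to0$.
- ***(A2)*** $n_{ak}\ge\kappa n_a$ for all $a,k$.
- ***(A3)*** $\alpha\to0$, $m\to\infty$, and $\kappa m\le n_a\le m/\kappa$ for all $a$.

We take any $h\to\infty$ with $h=o(d)$. Under (A3) we also require $h\le\log m$.

When $\lambda$ is bounded, the effects cannot be estimated consistently in general. The matrix $G$ still can.

**Lemma 1.** *Assume (A1), run Part 1 on $Y$ in place of $Y^{(1)}$, and let $\hat G=(n/d^2)U\Lambda^2U^T$. Then whp $n^{-2}\|\hat G-G\|_F^2\le C(1/d+\eta^2)$.*

**Theorem 1.** *Under (A1) and (A2), Part 1 run on $Y$ satisfies $\mathrm{Err}(\theta^{(1)})/n=O_P(1/d+\eta^2)$, uniformly in the effects and in the number and sizes of the strata.*

The term $1/d$ matches the standard bound for spectral clustering without covariates [10].

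**Theorem 2.** *Under (A1) and (A2), if $d/(h\log n)\to\infty$, then whp $\mathrm{Err}(\tilde\theta)=0$.*

Since $h$ may grow arbitrarily slowly, Theorem 2 covers every $d=\omega(\log n)$, including dense networks. It allows as many as $n/K$ strata.

To describe sparser networks, let $D_s(x,y)=sx+(1-s)y-x^sy^{1-s}$. Given $K\times K$ matrices $V^{ab}$, the *information* for stratum $a$ is
$$I_a=\min_{k\ne k'}\ \max_{s\in[0,1]}\ \sum_{b,l}\frac{n_{bl}}n\,\mathbf E\,D_s\big(V^{ab}_{kl},V^{ab}_{k'l}\big).\tag{2}$$
We use three choices of $V$. The expectation is needed only for the third.

- The **oracle** information $I_a^{\rm or}$ takes $V^{ab}=W^{ab}$.
- The **pooled** information $I_a^{\rm pool}$ takes $V^{ab}=\bar W^a$, where $\bar W^a_{kl}=\sum_{b}n_{bl}W^{ab}_{kl}\big/\sum_bn_{bl}$.
- The **Bayes** information $I_a^\nu$ takes $V^{ab}=\mathbf E[W\mid N]$. Here $W\sim\nu$ and, given $W$, the $K^2$ counts $N_{kl}$ are independent $\mathrm{Poisson}(\Gamma^{ab}_{kl}W_{kl})$ with $\Gamma^{ab}_{kl}=\alpha n_{ak}n_{bl}$.

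The next two theorems are our main result.

**Theorem 3.** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. Then whp*
$$\mathrm{Err}(\hat\theta)\le\sum_an_ae^{-(1-\varepsilon)dI_a}$$
*in each of the following cases:*

- *(a) fixed effects, with $I_a=I_a^{\rm pool}$;*
- *(b) fixed effects and $\lambda\to\infty$, with $I_a=I_a^{\rm or}$;*
- *(c) random effects and any $\lambda$, with $I_a=I_a^\nu$.*

The converse holds in a small neighborhood of any given labeling.

**Theorem 4.** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. Let $I_a=I_a^{\rm or}$ for fixed effects and $I_a=I_a^\nu$ for random effects. Let $S$ contain $\lceil n_a/h\rceil$ nodes of each stratum $a$. Before generating $Y$, redraw the labels in $S$ independently, giving each value probability at least $\kappa$. Then any estimator has, whp,*
$$\mathrm{Err}\ge\Big\lfloor\sum_an_ae^{-(1+\varepsilon)dI_a}\Big\rfloor .$$
*This holds even if it knows the labels outside $S$, together with the fixed effects or the law $\nu$.*

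**Proposition 3.** *Under (A2) and (A3), the following hold uniformly in $a$.*

- *(i) All three informations lie in $[\kappa^3/8,1]$, and $I_a^{\rm pool}\le I_a^{\rm or}$.*
- *(ii) For random effects, $I_a^\nu=I_a^{\rm or}+o_P(1)$ if $\lambda\to\infty$, and $I_a^\nu=I_a^{\rm pool}+o_P(1)$ if $\lambda\to0$.*
- *(iii) Changing $o(m)$ labels in each stratum changes each information by $o(1)$.*

By (iii), the redrawing in Theorem 4 leaves the exponents unchanged, so cases (b) and (c) of Theorem 3 are optimal. In particular, if $d=\tau\log n$ and $I_a\to I$ uniformly, the threshold for perfect clustering is $\tau I=1$. By (ii), it passes from the oracle value to the pooled value at $\lambda\asymp1$, that is, at $L\asymp\sqrt{n\log n}$.

Theorem 3 rests on a comparison of scales. A stratum has order $md$ edges, while a node has order $d$. Learning a slowly growing number of rates for a stratum therefore fails far less often than classifying one node. The difficulty in Theorem 4 is that nodes share unknown effects, so their errors are dependent. We reveal a random supergraph of $Y$ that adds no information to first order. Given this graph, the nodes split into a few classes, and within each class the classification problems are exactly independent.

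## 5 Examples

The transition is explicit for two symmetric communities. Let $K=2$ and $n_{ak}=m/2$. Let each effect have diagonal entries $u$ and off-diagonal entries $v$, where $(u,v)$ has a fixed law $\nu$. Write $\bar u,\bar v$ for the posterior means given conditionally independent counts $\mathrm{Poisson}(\lambda u/2)$ and $\mathrm{Poisson}(\lambda v/2)$. Put
$$I(\lambda)=\tfrac12\mathbf E\big(\sqrt{\bar u}-\sqrt{\bar v}\big)^2,\qquad I(\infty)=\tfrac12\mathbf E\big(\sqrt u-\sqrt v\big)^2 .$$

**Corollary 1.** *In this random-effects model, let $d=\tau\log n$, $L=o(n)$ and $\lambda\to\lambda_0\in[0,\infty]$. Algorithm 1 is perfect whp if $\tau I(\lambda_0)>1$. If $\tau I(\lambda_0)<1$, every estimator fails whp, in the sense of Theorem 4. The function $I$ is continuous and nondecreasing. Unless $u/v$ is almost surely constant,*
$$I(0)<I(\lambda)<I(\infty)\qquad\text{for }0<\lambda<\infty .$$

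For example, let $(u,v)$ be $(0.3,0.05)$ or $(1,0.75)$ with equal probability. This is an additive effect under the identity link. The critical $\tau$ is about $32.5$ below the transition and $66.2$ above it.

Next, let the edge probabilities be a common density factor times $f(B_{\theta_i\theta_j}+\beta_{Z_iZ_j})$. Here the inverse link $f$ is continuous, positive and strictly increasing on an open interval.

**Corollary 2.** *If $\log f$ is affine, then $I_a^{\rm pool}=I_a^{\rm or}$ for every array $(\beta_{ab})$. Under (A1)–(A3), Algorithm 1 then attains the oracle exponent for all $L=o(n)$. For every other $f$, there are a $2\times2$ matrix $B$ and a two-point law for $\beta_{ab}$ under which no estimator attains the oracle threshold when $c\sqrt{n\log n}\le L=o(n)$.*

A logit model whose intercept tends to $-\infty$ is within $\eta=o(1)$ of a log-link model, so it falls under the first case.

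Finally, let $(\theta_i,Z_i)$ be i.i.d. on $[K]\times[0,1]^M$, with continuous positive joint density $\pi_k(z)$. Let the edge probabilities be $\alpha W(Z_i,Z_j)_{\theta_i\theta_j}$, where $W$ is an unknown continuous symmetric function with values in $\mathcal W$.

**Corollary 3.** *With $d=\tau\log n$, the threshold for perfect clustering is $\tau I^*=1$, where*
$$I^*=\min_z\min_{k\ne k'}\max_{s\in[0,1]}\sum_l\int D_s\big(W(z,z')_{kl},W(z,z')_{k'l}\big)\pi_l(z')\,dz' .$$
*Algorithm 1 attains it on binned covariates, and knowing $W$ does not lower it.*

## 6 Discussion

Latent communities can be recovered even when the covariate effects cannot be estimated, provided those effects preserve the order of the block probabilities. The cost of not knowing the effects is governed by $\lambda$, the number of edges per pair of strata, and it vanishes for multiplicative effects.

The results have limits. We keep $K$ fixed, take all edge probabilities to be of the same order, and require every stratum to meet every community. Sharp constants need growing strata of comparable size. For general fixed effects with bounded $\lambda$, we only place the optimal exponent between the pooled and oracle values. Known structure among the effects could then allow a method to do better than ours. The analysis is asymptotic, and we have not run simulations. Degree correction, and the sharp threshold for strata of bounded size, remain open.

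## A Appendix

### A.1 Preliminaries

We use the inequalities of Bernstein and Hoeffding freely, along with two other standard bounds. A sum of independent Bernoulli variables with mean at most $x/6$ exceeds $x$ with probability at most $2^{-x}$ (Chernoff). The total variation distance between $\mathrm{Binomial}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $Np^2$ (Le Cam).

**Fact 1** ([9, Theorem 2.1]). *Let $Y$ have independent edges with probabilities $P_{ij}$, and let $d_0=n\max P_{ij}$. The following holds with probability at least $1-1/n$. If $Y'$ results from deleting the edges at any set of at most $10n/d_0$ nodes, and has maximum degree $d'$, then $\|Y'-\mathbf EY\|_2\le C(\sqrt{d_0}+\sqrt{d'})$.*

**Fact 2** (Talagrand's inequality [14]). *Let $X$ be a sum of independent centered Euclidean vectors of norm at most $b$. Suppose $\mathrm{Var}\langle v,X\rangle\le\sigma^2$ for all unit vectors $v$. Then, with probability at least $1-e^{-x}$,*
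$$\|X\|_2\le C(\mathbf E\|X\|_2+\sigma\sqrt x+bx).$$

The next fact is a quantitative form of the rearrangement inequality.

**Fact 3.** *If $V,V'$ are $\gamma$-ordered and $\sigma\ne\mathrm{id}$, then $\sum_k\langle V_{k*}-V_{\sigma(k)*},V'_{k*}\rangle\ge\gamma^2$.*

*Proof.* Fix a column $l$. Let $F$ range over the nested sets $\{k:B_{kl}\ge x\}$ that are neither empty nor all of $[K]$. Up to additive constants, column $l$ of $V$ is $\sum_Fv_F\mathbf 1_F$ and column $l$ of $V'$ is $\sum_Fv'_F\mathbf 1_F$, with all $v_F,v_F'\ge\gamma$. This column contributes
$$\sum_{F,F'}v_Fv'_{F'}\big(|F\cap F'|-|\sigma^{-1}(F)\cap F'|\big).$$
Every term is nonnegative, because $|F\cap F'|=\min(|F|,|F'|)$. Since $B$ has distinct rows, $\sigma$ fails to preserve some $F$ in some column. The term with $F'=F$ is then at least $\gamma^2$. ∎

**Fact 4.** *Let $A,M$ be symmetric, with $\|M\|_F\le1$ and $\|A-M\|_2\le\delta$. Let $\Pi$ project onto the eigenvectors of $A$ for its $r$ eigenvalues of largest magnitude. Then*
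$$\|A\Pi A-M^2\|_F\le\sqrt r\,\delta^2+4\delta+r^{-1/2}.$$

*Proof.* The $(r+1)$-st singular value of $M$ is at most $r^{-1/2}$. Weyl's inequality gives $\|A(I-\Pi)\|_2\le r^{-1/2}+\delta$, so $\|M(I-\Pi)\|_2\le r^{-1/2}+2\delta$. With $E=A-M$,
$$A\Pi A-M^2=E\Pi E+E\Pi M+M\Pi E-M(I-\Pi)M .$$
The four terms have Frobenius norms at most $\sqrt r\delta^2$, $\delta$, $\delta$ and $r^{-1/2}+2\delta$. ∎

**Fact 5** (compare [10]). *Let $x_1,\dots,x_K$ have norm at most 1 and mutual distances at least a constant $\gamma$. Suppose each label occupies at least a fraction $\kappa$ of $\mathcal I$, and let $e=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\|y_i-x_{\theta_i}\|_2^2$. If $e$ is below a suitable constant, the $K$-means clusters of the $y_i$ can be named so that:*

- *(i) every $i$ with $\|y_i-x_{\theta_i}\|_2<\gamma/4$ lies in cluster $\theta_i$;*
- *(ii) at most $Ce|\mathcal I|$ points are misplaced;*
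- *(iii) the mean of cluster $k$ is within $C\sqrt e$ of $x_k$.*

*Proof.* The mean squared distance from $y_i$ to its assigned center is at most $Ce$. The same then holds for the distance from $x_{\theta_i}$ to that center. So each $x_k$ has a center within $C\sqrt e\le\gamma/8$, and these $K$ centers are distinct. This gives (i), and Markov's inequality gives (ii). Each cluster thus has at least $\kappa|\mathcal I|/2$ points, and (iii) follows from (ii) and Cauchy–Schwarz. ∎

**Fact 6.** *For $s\in[0,1]$ and arguments in $[\kappa,1]$, let*
$$T_s(x,y;v,v')=sx\{1-(v'/v)^{1-s}\}+(1-s)y\{1-(v/v')^s\}.$$
*Then $T_s(x,y;v,v')\le D_s(x,y)$, with equality at $(v,v')=(x,y)$. For random $X,X'\in[\kappa,1]$ and any observation $N$,*
$$\mathbf ED_s\big(\mathbf E[X|N],\mathbf E[X'|N]\big)=\sup_{v,v'}\mathbf E\,T_s\big(X,X';v(N),v'(N)\big),\tag{3}$$
*where $v,v'$ range over functions into $[\kappa,1]$. Hence the left side is Lipschitz, in total variation, as a function of the law of $(X,X',N)$.*

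*Proof.* The inequality is the weighted AM–GM inequality for $x(v'/v)^{1-s}$ and $y(v/v')^s$. Since $T_s$ is linear in $(x,y)$, conditioning on $N$ gives (3). The last claim holds because $T_s$ is bounded. ∎

The following tilting bound is in the style of [19].

**Fact 7.** *Let $Q,Q'$ be positive probability mass functions on a finite set. Let $s\in(0,1)$ minimize $\Psi(s)=\log\sum Q^sQ'^{1-s}$. Let $\sigma^2$ be the variance of $\ell=\log(Q/Q')$ under $Q_s=e^{-\Psi(s)}Q^sQ'^{1-s}$. Then $\sum\min(Q,Q')\ge e^{\Psi(s)-\sigma}$.*

*Proof.* The function $\Psi$ is convex and vanishes at 0 and 1, so an interior minimizer exists. There, $\ell$ has mean $\Psi'(s)=0$ under $Q_s$. Now use $\min(Q,Q')\ge e^{\Psi(s)}Q_se^{-|\ell|}$ and Jensen's inequality. ∎

The four split graphs are dependent, but only slightly.

**Fact 8.** *Assume (A1). Condition on the split graphs with indices in a nonempty set $F$, and suppose $p_F=\sum_{f\in F}p_f$ satisfies $p_F\alpha\to0$. For $f\notin F$, the edges of $Y^{(f)}$ are then independent, with probabilities $P'_{ij}\le2p_f\alpha$. Moreover, whp the conditioning graphs are such that*
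$$\max_i\sum_j\big|P'_{ij}/p_f-\alpha W^{Z_iZ_j}_{\theta_i\theta_j}\big|=o(d).\tag{4}$$

*Proof.* Let $P=\mathbf EY$. We have $P'_{ij}=0$ on edges of the conditioning graphs, and $P'_{ij}=p_fP_{ij}/(1-p_FP_{ij})$ elsewhere. The number $x=n\sqrt{p_F\alpha}$ is $o(n)$ and at least $\sqrt n$. By Chernoff's bound, whp every degree in the union of the conditioning graphs is at most $x$. Together with $\eta\to0$, this gives (4). ∎

### A.2 Proofs of Results

#### A.2.1 Representation Results

*Proof of Proposition 1.* Take $e^{B_{11}}=1$, $e^{B_{12}}=1/4$ and $e^{B_{22}}=1/9$, with homophily coefficient $\log36$. The edge probabilities between and within strata are
$$P_0=\begin{pmatrix}1/2&1/5\\1/5&1/10\end{pmatrix},\qquad P_1=\begin{pmatrix}36/37&9/10\\9/10&4/5\end{pmatrix}.$$
Ordered by stratum, $\tilde B$ has diagonal blocks $P_1$ and off-diagonal blocks $P_0$. The off-diagonal block of $|\tilde B|$ is therefore $Q=\frac12(|P_1+P_0|-|P_1-P_0|)$. The rule of [5] maximizes $\sum_kQ_{\sigma(k)k}$, so it prefers the swap exactly when $x^TQx<0$ for $x=(1,-1)^T$.

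Here $P_1+P_0$ is positive definite, and always $|P_1-P_0|\succeq P_0-P_1$. Hence $x^TQx\le x^TP_1x=-1/37$. ∎

*Proof of Proposition 2.* Let $\Delta_b=\mathrm{diag}(n_{b1},\dots,n_{bK})/n_b$. Then
$$G^{aa'}=\sum_b\frac{n_b}n\,(W^{ab}\Delta_b)(W^{a'b})^T .$$
Both $W^{ab}\Delta_b$ and $W^{a'b}$ are $\kappa^2$-ordered, so Fact 3 gives (1).

Apply (1) to the transposition of $k=\theta_i$ and $k'=\theta_j$. For every $b$, the rows $G_{i*}$ and $G_{j*}$ differ by at least $\kappa^4/2$ throughout $\mathcal I_{bk}$ or throughout $\mathcal I_{bk'}$. This accounts for at least $\kappa n$ coordinates. ∎

#### A.2.2 Consistency of Part 1

*Proof of Lemma 1.* Whp $\kappa d/2\le\bar d\le2d$. The expected number of nodes of degree above $2d$ is at most $ne^{-d/3}$, so whp there are at most $n/(4d^2)$ of them. Step 1 then deletes the edges at all these nodes, and at no more than $10n/d$ nodes in total.

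Let $A$ be the trimmed matrix divided by $d$, and let $M=\mathbf EY/d$. Then $\|M\|_F\le1$, and Fact 1 gives $\|A-M\|_2\le Cd^{-1/2}$. Fact 4 with $r=\lceil\bar d\rceil$ yields $\|\hat G/n-M^2\|_F\le Cd^{-1/2}$.

Finally, $G/n=M_0^2$, where $(M_0)_{ij}=W^{Z_iZ_j}_{\theta_i\theta_j}/n$. Since $\|M_0\|_F\le1$,
$$\|M^2-M_0^2\|_F\le2\|M-M_0\|_F\le2(\eta+n^{-1/2}).$$
The claim follows because $d\le n$. ∎

*Proof of Theorem 1.* Let $e_{ab}$, $e_a$ and $e$ be the means of $(\hat G_{ij}-G_{ij})^2$ over $\mathcal I_a\times\mathcal I_b$, $\mathcal I_a\times[n]$ and $[n]^2$, respectively.

Up to scale, the rows of $U\Lambda^2$ are isometric to those of $\hat G/\sqrt n$. By Proposition 2 and Fact 5, if $e_a\le c$, then $K$-means misplaces at most a fraction $Ce_a$ of stratum $a$. Name its clusters accordingly.

Up to a common positive factor, $\langle\bar x_{ak},\bar x_{bl}\rangle$ is the mean of $\hat G$ over the product of the two clusters. If $e_a,e_b\le c$, this mean is within $C(\sqrt{e_{ab}}+e_a+e_b)$ of $G^{ab}_{kl}$. The matching maximizes $\sum_k\langle\bar x_{a,\sigma(k)},\bar x_{bk}\rangle$. By (1), it is correct whenever $e_a,e_b,e_{ab}$ are all below a small constant $c$.

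For a reference stratum $b$ with $e_b\le c$, we obtain
$$\frac{\mathrm{Err}(\theta^{(1)})}n\le\sum_a\frac{n_a}n\big\{Ce_a+\mathbb I(e_a>c)+\mathbb I(e_{ab}>c)\big\}\le C(e+e_b).$$
The final bound is trivial if $e_b>c$. The mean of $e_b$ over the random reference is $e$. Lemma 1 and Markov's inequality finish the proof. ∎

#### A.2.3 Consistency of Part 2

The graph $Y^{(1)}$ follows our model with density $\alpha/h$. By Theorem 1, whp $\theta^{(1)}$ has $o(n)$ errors. Condition on an outcome of Part 1 for which this holds and for which (4) holds with $f=2$ and $F=\{1\}$.

Rescale the $y_i$ by $h/d$, and order their coordinates by the true labels. Neither change affects the matching routine. Then
$$\mathbf Ey_i=\mu^{Z_i}_{\theta_i*}+o(1),\qquad\text{where }\mu^a=\sum_b\frac{n_b}nW^{ab}\Delta_b .$$
Each $\mu^a$ is $\kappa^2$-ordered, so its rows are at least $\kappa^2$ apart. Put
$$e'_a=n_a^{-1}\sum_{i\in\mathcal I_a}\|y_i-\mu^a_{\theta_i*}\|_2^2 .$$
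If $e_a',e_1'\le c$, then Fact 5 applies to strata $a$ and 1. By its part (iii) and Fact 3 with $V=\mu^a$ and $V'=\mu^1$, the two strata are matched correctly. From now on we name the labels of $\tilde\theta$ so that they agree best with $\theta$ on stratum 1.

*Proof of Theorem 2.* For $\xi\le1$, Bernstein's inequality gives $\mathbf P(|y_{il}-\mathbf Ey_{il}|>\xi)\le2e^{-c\xi^2d/h}$. Since $d/(h\log n)\to\infty$, whp $\max_i\|y_i-\mu^{Z_i}_{\theta_i*}\|_2=o(1)$. Every stratum is then clustered without error, by Fact 5(i), and is matched correctly. ∎

**Lemma 2.** *Under (A1)–(A3), there is an event $\mathcal E$ of probability $1-o(1)$ on which $\tilde\theta$ has $o(n)$ errors and every instance of (4) holds. For each $a$, on $\mathcal E$ and outside an event of probability $e^{-\omega(d)}$, $\tilde\theta$ has $o(m)$ errors in $\mathcal I_a$.*

*Proof.* The array $(y_i-\mathbf Ey_i)_{i\in\mathcal I_a}$ is a sum, over node pairs, of independent centered vectors of norm at most $2h/d$. Its variance in any unit direction is at most $4h/d$. Its expected squared norm is at most $2n_ah/d$. Apply Fact 2 with $x=dm^{1/4}$. With probability at least $1-e^{-dm^{1/4}}$,
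$$e'_a\le o(1)+C(h/d+h^2m^{-1/2})=o(1).$$
By Markov's inequality, whp this holds for stratum 1 and for all but $o(L)$ strata. Let $\mathcal E$ be this event, intersected with the events used for Part 1 and Fact 8. ∎

#### A.2.4 Properties of the Information

The posterior mean in the definition of $I_a^\nu$ is $\psi(N,\Gamma^{ab})$, where
$$\psi(N,\Gamma)=\frac{\int W\prod_{k,l}W_{kl}^{N_{kl}}e^{-\Gamma_{kl}W_{kl}}\,d\nu}{\int\prod_{k,l}W_{kl}^{N_{kl}}e^{-\Gamma_{kl}W_{kl}}\,d\nu}.$$
Up to sign, its partial derivatives in $\Gamma$ are posterior covariances. So $\psi$ is Lipschitz in $\Gamma$, uniformly in $N$ and $\nu$. Put $\phi_{bl}=n_{bl}/m\in[\kappa^2,1/\kappa]$, so that $\Gamma^{ab}_{kl}=\lambda\phi_{ak}\phi_{bl}$.

*Proof of Proposition 3.* (i) All three choices of $V^{ab}$ are $\kappa$-ordered, with entries in $[\kappa,1]$. On this range, $0\le D_s\le1$ and $D_{1/2}(x,y)\ge(x-y)^2/8$. Each community has at least $\kappa n$ nodes, which gives the stated interval. By Fact 6, $D_s$ is a supremum of linear functions. Jensen's inequality then gives $I_a^{\rm pool}\le I_a^{\rm or}$.

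(ii) Suppose $\lambda\to\infty$. The posterior mean minimizes squared error, so
$$\mathbf E(\psi_{kl}-W_{kl})^2\le\mathbf E(N_{kl}/\Gamma^{ab}_{kl}-W_{kl})^2\le C/\lambda.\tag{5}$$
At a cost of $o(1)$, we may therefore take $V^{ab}\sim\nu$ in (2). The resulting sum is the expectation of the oracle sum. By Hoeffding's inequality, the oracle sum deviates from it by $\xi$ with probability at most $2e^{-c\xi^2L}$. Since $D_s$ is Lipschitz in $s$, a union bound over $a,k,k'$ and a grid of $s$ proves the first claim.

Suppose $\lambda\to0$. Then $N=0$ with probability $1-o(1)$, and $\psi(0,\Gamma^{ab})=\int W\,d\nu+o(1)$. Hoeffding's inequality gives $\bar W^a=\int W\,d\nu+o_P(1)$, uniformly in $a$.

(iii) This is immediate for the oracle and pooled informations. For $I_a^\nu$, pass to subsequences. If $\lambda\to\infty$, use (5). If $\lambda=O(1)$, the law of $(W,N)$ changes by $o(1)$ in total variation, and Fact 6 applies. ∎

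#### A.2.5 Optimality of Part 3

Fix a node $i$ and let $a=Z_i$. Call an event *negligible* if its intersection with $\mathcal E$ has probability $e^{-\omega(d)}$, uniformly in $i$. Bounds proved for fixed effects are uniform in the effects, so they also hold for random effects.

In case (c), we may pass to subsequences. When $\lambda\to\infty$, the result follows from case (b) and Proposition 3. **We therefore assume $\lambda=O(1)$ in case (c).**

Write $x_{kj}=W^{aZ_j}_{k\theta_j}$, and let $w_{kj}$ be the mean of $x_{kj'}$ over the nodes $j'$ in the cell of $j$. There are at most $R=K(h^2+1)^{K^2+K}$ cells.

**Lemma 3.** *Outside a negligible event, $\sum_j|\hat w_{kj}-w_{kj}|=o(n)$ for every $k$.*

*Proof.* Condition on $Y^{(1)},Y^{(2)},Y^{(4)}$ and the reference stratum, which together determine the cells. By Lemma 2, we may assume that (4) holds for $f=3$ and that $\tilde{\mathcal I}_{ak}$ differs from $\mathcal I_{ak}$ in $o(m)$ nodes. Clipping cannot increase the error, so
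$$\frac1n\sum_j|\hat w_{kj}-w_{kj}|\le\frac1{d|\tilde{\mathcal I}_{ak}|}\sum_{\mathcal C}\Big|hY^{(3)}(\tilde{\mathcal I}_{ak},\mathcal C)-\alpha|\tilde{\mathcal I}_{ak}|\sum_{j\in\mathcal C}x_{kj}\Big|.$$
If each count is replaced by its conditional mean, the right side is $o(1)$ by (4).

Each count has variance at most $Cmd/h$. By Bernstein's inequality, all counts are within $md/(h^2R)$ of their means, except with probability $2KR\exp\{-cmd/(h^3R^2)\}$. This is $e^{-\omega(d)}$ because $h\le\log m$. Such deviations add $O(1/h)$ to the right side. ∎

Now let $k=\theta_i$. For $k'\ne k$, let $s$ attain the maximum in (2) for the pair $(k,k')$ and the information under consideration.

**Lemma 4.** *In each case of Theorem 3, outside a negligible event,*
$$\frac1n\sum_jD_s(w_{kj},w_{k'j})\ge I_a-o(1).$$

*Proof.* For matrices $V^b\in[\kappa,1]^{K\times K}$, $b\in[L]$, define
$$\Phi(V)=\sum_{b,l}\frac{n_{bl}}nT_s\big(W^{ab}_{kl},W^{ab}_{k'l};V^b_{kl},V^b_{k'l}\big).$$
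Changing $V^b$ by $o(1)$ for all but $o(L)$ strata, and arbitrarily for the rest, changes $\Phi$ by $o(1)$.

Suppose $V^b$ depends on $b$ only through its signature. Then $v_j=V^{Z_j}_{k\tilde\theta_j}$ and $v_j'=V^{Z_j}_{k'\tilde\theta_j}$ are constant on cells. On $\mathcal E$,
$$\begin{aligned}\frac1n\sum_jD_s(w_{kj},w_{k'j})&\ge\frac1n\sum_jT_s(w_{kj},w_{k'j};v_j,v_j')\\&=\frac1n\sum_jT_s(x_{kj},x_{k'j};v_j,v_j')\ \ge\ \Phi(V)-o(1).\end{aligned}$$
The three steps use Fact 6, the linearity of $T_s$, and the $o(n)$ bound on the errors of $\tilde\theta$. It remains to exhibit such a $V$ with $\Phi(V)\ge I_a-o(1)$.

*Case (a).* Take $V^b=\bar W^a$ for all $b$. By linearity, $\Phi(V)$ equals the pooled sum in (2).

*A comparison for cases (b) and (c).* Let $N^b_{kl}=Y(\mathcal I_{ak},\mathcal I_{bl})$. We claim that, outside a negligible event,
$$\sum_b\|\tilde N^b-N^b\|_1=o(md)=o(\lambda L).\tag{6}$$
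An edge at $\mathcal I_a$ contributes at most 4 to this sum, and it contributes only if it is of one of two kinds.

- It lies outside $Y^{(4)}$. The number of these edges is a sum of independent Bernoulli variables with mean $O(md/h)$.
- It lies in $Y^{(4)}$ and touches $i$ or a mislabeled node. By Lemma 2, there are $o(mn)$ such pairs. Given Parts 1 and 2, they are edges of $Y^{(4)}$ independently, with probabilities at most $2\alpha$.

Choose $\xi\to0$ so that both means are at most $\xi md$ and $\xi m\to\infty$. Chernoff's bound at $6\xi md$ proves (6).

Also put $\tilde\phi_{bl}=q(|\tilde{\mathcal I}_{bl}|/m)$. On $\mathcal E$, we have $\tilde\phi_{bl}=\phi_{bl}+o(1)$ for all but $o(L)$ strata.

*Case (b).* Let $\xi=\min(\lambda,m)^{-1/4}$. Apply Bernstein's inequality to each of the $2^{K^2L}$ signed sums of the counts $N^b_{k_1l}$. This gives
$$\mathbf P\Big(\sum_b\|N^b-\mathbf EN^b\|_1>\xi md\Big)\le2^{K^2L}e^{-c\xi^2md}=e^{-\omega(d)},$$
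because $\xi^2md\ge\max(\sqrt\lambda\,L,\sqrt m\,d)$. The means $\mathbf EN^b_{k_1l}$ differ from $\Gamma^{ab}_{k_1l}W^{ab}_{k_1l}$ by $o(md)$ in total. Combining this with (6), the matrices
$$V^b_{k_1l}=\mathrm{clip}\left(\frac{q(\tilde N^b_{k_1l}/(1+\lambda))}{\phi_{ak_1}\tilde\phi_{bl}}\right)$$
satisfy $V^b=W^{ab}+o(1)$ for all but $o(L)$ strata. They depend on $b$ only through its signature. At $V^b=W^{ab}$, the function $\Phi$ equals the oracle sum in (2).

*Case (c).* For large $n$, we have $1\le h/(1+\lambda)\le h$. The signature then determines the entrywise minimum $\tilde N^b\wedge h$. Take
$$V^b=\psi\big(\tilde N^b\wedge h,\ (\lambda\phi_{ak_1}\tilde\phi_{bl})_{k_1,l}\big).$$
The counts are integers, so (6) gives $\tilde N^b=N^b$ for all but $o(L)$ strata. Outside a negligible event, $\mathcal I_a$ meets at most $Cmd=O(L)$ edges. Only $O(L/h)$ strata can then have a count above $h$. Since $\psi$ is Lipschitz in $\Gamma$,
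$$\Phi(V)=\Phi(V^*)+o(1),\qquad\text{where }V^{*b}=\psi(N^b,\Gamma^{ab}).$$

The pairs $(W^{ab},N^b)$ are independent over $b$. So $\Phi(V^*)$ is a sum of $L$ independent terms, each of size $O(1/L)$. Also $L=md/\lambda\ge cmd$. By Hoeffding's inequality, $\Phi(V^*)$ is within $m^{-1/4}$ of its mean, except with probability $e^{-\omega(d)}$.

For $b\ne a$, Le Cam's bound puts the law of $(W^{ab},N^b)$ within $O(\lambda\alpha)=o(1)$ of the Poisson law that defines $I_a^\nu$. The term $b=a$ is $O(1/L)$. By Fact 6, $\mathbf E\Phi(V^*)$ is within $o(1)$ of the Bayes sum in (2). ∎

*Proof of Theorem 3.* Condition on the effects, the reference stratum, $Y^{(1)},Y^{(2)},Y^{(3)}$, and the entries of $Y^{(4)}$ that do not involve $i$. These determine $w$ and $\hat w$. They also determine whether the conclusions of Lemmas 3 and 4 hold, and whether (4) holds for $f=4$ and $F=\{1,2,3\}$. Outside a negligible event, all three do. The entries $Y^{(4)}_{ij}$ remain independent, with probabilities $P'_{ij}$.

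Apply Markov's inequality to the exponential of $(1-s)$ times the score difference in Step 7. The probability that $k'$ scores at least as high as $k$ is at most
$$\exp\Big\{\sum_jP'_{ij}\big[(\hat w_{k'j}/\hat w_{kj})^{1-s}-1\big]-(1-s)\alpha\sum_j(\hat w_{k'j}-\hat w_{kj})\Big\}.$$
We make three replacements in the exponent. By (4), replacing $P'_{ij}$ with $\alpha x_{kj}$ costs $o(d)$. Replacing $x_{kj}$ with $w_{kj}$ costs nothing, since $\hat w$ is constant on cells. By Lemma 3, replacing $\hat w$ with $w$ costs $o(d)$. The exponent becomes
$$-\alpha\sum_jD_s(w_{kj},w_{k'j})+o(d)\le-dI_a+o(d),$$
where the inequality is Lemma 4.

Sum over $k'$ and $i$, and use $c\le I_a\le1$:
$$\mathbf E\big[\mathrm{Err}(\hat\theta)\,\mathbb I(\mathcal E)\big]\le\sum_an_a\big(Ke^{-dI_a+o(d)}+e^{-\omega(d)}\big)\le e^{-c\varepsilon d}\sum_an_ae^{-(1-\varepsilon)dI_a}.$$
Markov's inequality completes the proof. ∎

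#### A.2.6 The Lower Bound

*Proof of Theorem 4.* Let $\Sigma$ be the sum in the statement. Passing to subsequences, we may assume $\Sigma\ge1$, which forces $d=O(\log n)$. We may also assume that $\lambda\to\infty$ or $\lambda=O(1)$.

If the effects are random and $\lambda\to\infty$, reveal them. By Proposition 3, it then suffices to prove the fixed-effects bound with $\varepsilon/2$. Two cases remain: the *known case* of fixed effects, and the *random case* with $\lambda=O(1)$.

Permute the estimator's labels to agree best with the known labels outside $S$. If $\mathrm{Err}\le|S|=o(n)$, this is the permutation that attains $\mathrm{Err}$, since every community has order $n$ nodes. So $\mathrm{Err}$ is always at least the number of errors in $S$ after this permutation. We bound that number from below.

Give node $i$ the weight $\rho_i=\exp\{-(1+\varepsilon/2)dI_{Z_i}\}$. The total weight of $S$ satisfies
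$$\rho(S)\ge h^{-1}\max\{e^{c\varepsilon d}\Sigma,\ ne^{-2d}\}.$$
Use $h=o(d)$, and treat $d\le\frac14\log n$ and $d>\frac14\log n$ separately. This gives
$$\rho(S)/\Sigma\to\infty,\qquad\rho(S)\ge n^c .\tag{7}$$

*Step 1: a supergraph.* Let $t=\log^2n$. Draw an Erdős–Rényi graph $H$ with edge probability $t\alpha$, independently of labels and effects. Generate $Y$ by keeping each edge $ij$ of $H$ with probability $P_{ij}/(t\alpha)$, where $P_{ij}$ is its probability in the model. This gives $Y$ the correct law. Reveal $H$ to the estimator.

For each $a$, fix a pair $(k_a,k_a')$ that attains the minimum in (2). The sets $\mathcal I_{bl}$ continue to refer to the original labels. For $i\in\mathcal I_a$ and $j\in\mathcal I_{bl}$, put
$$\chi_{ij}(s)=\mathbf ED_s(V^{ab}_{k_al},V^{ab}_{k'_al}),$$
with $V^{ab}$ as in the definition of $I_a$. Then $n^{-1}\sum_j\chi_{ij}(s)\le I_a$ for all $s$. By Bernstein's inequality and union bounds, including one over a grid of $s$, whp $H$ has the following properties.

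- **(H1)** Every node has at most $2td$ neighbors, of which $o(td)$ lie in $S$.
- **(H2)** For all $i$ and $s$, $\sum_jH_{ij}\chi_{ij}(s)\le td(I_{Z_i}+o(1))$.
- **(H3)** In the random case, $H(\mathcal I_{ak},\mathcal I_{bl})=t\Gamma^{ab}_{kl}+o(t)$ for all $a\ne b$ and all $k,l$. Only $o(t)$ of these edges touch $S$.

*Step 2: independent problems.* In the known case, call every node of $S$ *simple*. Say that two simple nodes *conflict* if they are adjacent in $H$.

In the random case, call $i\in S$ simple if its $H$-neighbors lie in distinct strata, all different from $Z_i$. This fails with probability $O((td)^2/L)=o(1)$, since $L=\sqrt{nd/\lambda}\ge c\sqrt n$. A simple node $i$ *owns* the stratum pairs $\{Z_i,Z_j\}$ with $H_{ij}=1$. Two simple nodes conflict if they own a common pair. In particular, adjacent simple nodes conflict.

By Markov's inequality, whp the simple nodes have total weight at least $\rho(S)/2$. Fix an $H$ with this property and (H1)–(H3). Each simple node conflicts with $O(t^2d)$ others. Greedy coloring therefore divides the simple nodes into $O(\log^5n)$ classes with no internal conflicts.

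Fix a class $S'$, and reveal all labels outside it. To each $i\in S'$ assign a *piece* of the data. In the known case, the piece consists of the entries of $Y$ on the $H$-edges at $i$. In the random case, it consists of the entries on all $H$-edges in the stratum pairs that $i$ owns.

No edge in the piece of $i$ touches another node of $S'$, and distinct pieces involve distinct random effects. Hence the pairs (label of $i$, piece of $i$) are independent over $i\in S'$. They are also independent of the remaining data.

*Step 3: the error for one node.* Fix $i\in S'\cap\mathcal I_a$, and write $(k,k')=(k_a,k_a')$. Let $Q$ and $Q'$ be the laws of its piece when $\theta_i=k$ and when $\theta_i=k'$.

The piece consists of independent components $(O_j,Y_{ij})$, one for each $H$-neighbor $j$. In the random case, $O_j$ records the other entries in the stratum pair $\{a,Z_j\}$. In the known case, $O_j$ is empty. Since $i$ is simple, the law of $O_j$ does not depend on $\theta_i$. Given $O_j$,
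$$Y_{ij}\sim\mathrm{Bernoulli}(V^j_{\theta_i\theta_j}/t),$$
where $V^j$ is the posterior mean of $W^{aZ_j}$, or the known matrix of the pair $\{i,j\}$. So component $j$ contributes the factor
$$1-t^{-1}\mathbf ED_s(V^j_{k\theta_j},V^j_{k'\theta_j})+O(t^{-2})$$
to $\sum Q^sQ'^{1-s}$.

For $j\notin S$, the expectation in this factor is $\chi_{ij}(s)+o(1)$. In the known case, this holds because $\eta\to0$. In the random case, the $K^2$ block counts are sufficient for $O_j$. By (H3), given the effect $W$, they are independent $\mathrm{Binomial}(t\Gamma^{aZ_j}_{k_1l}+o(t),W_{k_1l}/t)$ variables. Their joint law with $W$ is within $o(1)$ of the Poisson law that defines $I_a^\nu$, so Fact 6 applies.

Now (H1) and (H2) give $\log\sum Q^sQ'^{1-s}\ge-dI_a-o(d)$ for all $s$.

The components stay independent under the tilted law of Fact 7. The log likelihood ratio of component $j$ is $O(1)$ when $Y_{ij}=1$, an event of tilted probability $O(1/t)$. Otherwise it is $O(1/t)$. The total variance is therefore $O(d)$. By Fact 7, the Bayes error for $\theta_i$ is at least
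$$\kappa\sum\min(Q,Q')\ge e^{-dI_a-o(d)}\ge\rho_i .$$

*Step 4: counting errors.* Let $X(S')$ be the number of errors in $S'$. Given the data and the revealed labels, the labels in $S'$ are independent. Node $i$ is then misclassified with probability at least $\delta_i$, defined as one minus its largest posterior probability. By Steps 2 and 3, the $\delta_i$ are independent, with $\mathbf E\delta_i\ge\rho_i$. Therefore
$$\mathbf Ee^{-X(S')}\le\mathbf E\prod_{i\in S'}(1-\delta_i/2)\le e^{-\rho(S')/2}.$$
It follows that $X(S')\ge\rho(S')/2-\log n$ with probability at least $1-1/n$. Summing over the classes, whp there are at least $\rho(S)/4-O(\log^6n)$ errors. By (7), this exceeds $\Sigma$. ∎

#### A.2.7 Examples

*Proof of Corollary 1.* The total diagonal and off-diagonal counts are sufficient, and they are Poisson with means $\lambda u/2$ and $\lambda v/2$. The sum in (2) is concave in $s$ and symmetric about $1/2$. Hence $I_a^\nu=I(\lambda)$.

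Continuity follows from Fact 6 and (5). Monotonicity follows from (3), since counts for a smaller $\lambda$ can be obtained by thinning. Theorems 3(c) and 4 then give the threshold.

For strictness, write $I(\lambda)=\frac12\mathbf E(u+v)-\mathbf E\sqrt{\bar u\bar v}$, and suppose $u/v$ is not constant. For finite $\lambda$, each posterior has the same null sets as $\nu$. So the Cauchy–Schwarz inequality $\mathbf E[\sqrt{uv}\mid N]\le\sqrt{\bar u\bar v}$ is strict, and $I(\lambda)<I(\infty)$.

Likewise, $I(\lambda)=I(0)$ would force $\bar u=r\bar v$ almost surely, for some constant $r$. For $\lambda>0$, this means
$$\int(u-rv)\,u^xv^ye^{-\lambda(u+v)/2}\,d\nu=0\qquad\text{for all integers }x,y\ge0.$$
Subtract $r$ times the case $(x,y)=(0,1)$ from the case $(1,0)$. The integrand now contains $(u-rv)^2$, so $u=rv$ almost surely, a contradiction. ∎

*Proof of Corollary 2.* If $\log f$ is affine, all effects are scalar multiples of one matrix. Since $D_s(rx,ry)=rD_s(x,y)$, the pooled and oracle sums in (2) coincide. Apply Theorems 3(a) and 4.

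Otherwise, the continuous function $\log f$ is not midpoint affine. So there are $y$ and $\beta>0$ with
$$f(y+2\beta)/f(y+\beta)\ne f(y+\beta)/f(y).$$
Let $B$ have diagonal entries $y+\beta$ and off-diagonal entries $y$, and let $\beta_{ab}$ be uniform on $\{0,\beta\}$. After rescaling, this is the model of Corollary 1 with $u/v$ nonconstant. If $L\ge c\sqrt{n\log n}$, then $\lambda\le\tau/c^2$. For $\tau$ slightly above $1/I(\infty)$, we still have $\tau I(\tau/c^2)<1$, so every estimator fails. ∎

*Proof of Corollary 3.* Divide $[0,1]^M$ into $L$ congruent cubes, with $L\to\infty$ and $L\le\sqrt n$. Then $\lambda\ge d\to\infty$. By uniform continuity, the model holds within $\eta=o(1)$.

Whp each $n_{bl}/n$ is $1+o(1)$ times the integral of $\pi_l$ over cube $b$. So (A2) and (A3) hold after decreasing $\kappa$. Moreover, $I_a^{\rm or}$ is within $o(1)$ of the continuous function of $z$ that is minimized in $I^*$, evaluated anywhere in cube $a$.

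If $\tau I^*>1$, Theorem 3(b) gives perfect clustering. If $\tau I^*<1$, a positive fraction of the cubes have $\tau I_a^{\rm or}\le1-c$. The sum in Theorem 4 then diverges for small $\varepsilon$. Choose $S$ using the covariates alone, and redraw its labels from their conditional law given the covariates. This leaves the joint distribution unchanged, so Theorem 4 applies to the original model. ∎
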